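\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\I}{\mathcal I}
\newcommand{\G}{\mathcal G}
\newcommand{\B}{\mathfrak B}

\begin{document}

\title{On a Short Route to Asymptotic Inference in Stochastic Differential Equations with Time-Varying Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article we give a short proof of the results of Maitra and Bhattacharya on consistency and asymptotic normality of the maximum likelihood estimator and of the posterior, in systems of stochastic differential equations with time-varying covariates. Everything follows from one fact: the averaged log-likelihood is almost surely bounded in a H\"older norm. The $iid$ and non-$iid$ cases are treated together, and neither tests, sieves nor exponential moments are needed. Consistency and posterior normality are obtained almost surely, the latter also in total variation. Conditions that the original statements leave tacit, chiefly identifiability, are made explicit, and we show that they cannot be dropped.
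\\[2mm]
{\bf Keywords:} {\it Asymptotic normality; Equicontinuity; Kolmogorov's criterion; Maximum likelihood estimator; Posterior consistency.}
\end{abstract}

\section{Introduction}

When $n$ subjects are each followed continuously for a bounded period, it is natural to describe them by independent stochastic differential equations ($SDE$s) with a common parameter, and to let $n$ grow. Delattre et al.\ (2013) developed likelihood theory for such systems with random effects. Maitra and Bhattacharya (2015b, 2016) studied the Bayesian and the non-identically distributed versions. Covariates enter in Maitra and Bhattacharya (2018), henceforth MB, through the model
\begin{equation}\label{sde}
dX_i(t)=\phi_{i,\xi}(t)\,b_\beta(X_i(t))\,dt+\sigma(X_i(t))\,dW_i(t),\qquad X_i(0)=x^i,\quad 0\le t\le T_i.
\end{equation}
Here the $W_i$ are independent Wiener processes, $\phi_{i,\xi}$ is a regression on the covariates, and $\theta=(\beta,\xi)$ is unknown.

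The main result of MB is that the maximum likelihood estimator ($MLE$) $\hat\theta_n$ and the posterior
\[
\pi_n(d\theta)\propto\prod_{i=1}^n f_i(X_i|\theta)\,\pi(d\theta)
\]
are consistent and asymptotically normal. It is stated as Theorems 2, 4, 9 and 11 for $iid$ subjects and Theorems 6, 7, 13 and 14 for non-$iid$ subjects (numbers refer to the arXiv version). The only proof we know is theirs. It checks a separate list of conditions for each of several general theorems of Hoadley (1971), Schervish (1995) and Choi and Schervish (2007), using lemmas and arguments from Maitra and Bhattacharya (2015a, 2015b, 2016).

We use none of those results. Kolmogorov's criterion makes the averaged log-likelihood equicontinuous, and near the true value it does the same for two derivatives. By the Arzel\`a--Ascoli theorem, the ordinary strong law at fixed $\theta$ then gives convergence of the function and of its derivatives. All eight theorems follow from this convergence in a few lines each.

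The ingredients have a history. Kolmogorov's criterion is used to get a continuous likelihood by Delattre et al.\ (2013) and by Gro\ss e Ruse et al.\ (2017), who also discuss the $MLE$ with covariates through local asymptotic normality. Its use for differentiating stochastic integrals is standard (Kunita, 1990). The concluding steps are the classical ones of Wald (1949), Cram\'er (1946) and Walker (1969). The closest general treatment is Miller (2021), to whom we owe the strategy of deducing convergence of derivatives from pointwise convergence and then treating the posterior path by path. His Theorems 5 and 7 require bounded third derivatives of the averaged log-likelihood, while the assumptions of MB do not bound the third derivatives of $b_\beta/\sigma$. We work with H\"older bounds instead, which an interpolation in Lemma \ref{interp} supplies.

Read literally, the theorems of MB need three qualifications. The derivative bound (H3) must control increments. The true parameter must be identifiable, except in the theorems on posterior consistency. The prior must charge Kullback--Leibler neighbourhoods of the truth. MB use all three in their proofs, and we add nothing else.

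Section \ref{setup} describes the model. Sections \ref{mle} and \ref{bayes} contain the proof, for the $MLE$ and the posterior respectively. Section \ref{examples} shows that the qualifications are needed, and Section \ref{summary} concludes.

Notationally, $\theta_0=(\beta_0,\xi^0)$ is the true value, and ``almost surely'' refers to $P_{\theta_0}$. The symbol $w=w(x)$ denotes a function $C(1+|x|)^N$, whose constants may change from line to line but depend on neither $i$ nor $\theta$.

\section{The $SDE$ set-up}\label{setup}

\subsection{Time-varying covariates}

Let $\theta\in\Theta\subset\R^d$, where $\beta\in\R^q$, $\xi\in\R^{p+1}$ and $d=p+q+1$. In \eqref{sde},
\[
\phi_{i,\xi}(t)=\xi^{\top}G_i(t),\qquad G_i(t)=\big(1,g_1(z_{i1}(t)),\ldots,g_p(z_{ip}(t))\big)^{\top}.
\]
The covariates $z_{il}$ are continuous with values in fixed compact sets, and the $g_l$ are continuous. So all $G_i(t)$ lie in one closed ball $\G\subset\R^{p+1}$. As in MB, $x^i$ and $T_i$ lie in compact sets $\mathfrak X$ and $\mathfrak T$, with $x^i\to x^\infty$ and $T_i\to T^\infty$. Put $\bar T=\sup_iT_i$. The $iid$ set-up is the special case $p=0$, $x^i\equiv x^\infty$, $T_i\equiv T^\infty$, and needs no separate argument.

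\subsection{Likelihood}

The assumptions of MB divide by $\sigma(x)$ for every $x$, so we take $\sigma>0$. Define
\[
a_\theta(y,x)=(\xi^{\top}y)\,\frac{b_\beta(x)}{\sigma(x)}\quad(y\in\G,\ x\in\R),\qquad D_\theta=a_\theta-a_{\theta_0}.
\]
For a function $\psi(y,x)$, write $\psi^i(t)=\psi(G_i(t),X_i(t))$. The likelihood of MB is given by
\[
\log f_i(X_i|\theta)=\int_0^{T_i}\frac{a^i_\theta}{\sigma(X_i)}\,dX_i-\frac12\int_0^{T_i}(a^i_\theta)^2\,dt .
\]
Substituting $dX_i=\sigma(X_i)(a^i_{\theta_0}dt+dW_i)$ gives
\begin{equation}\label{lambda}
\lambda_i(\theta):=\log\frac{f_i(X_i|\theta)}{f_i(X_i|\theta_0)}
=\int_0^{T_i}D^i_\theta\,dW_i-\frac12\int_0^{T_i}(D^i_\theta)^2\,dt .
\end{equation}
Our object of study is $L_n=n^{-1}\sum_{i=1}^n\lambda_i$. We use its version that is continuous in $\theta$, constructed below, and $\hat\theta_n$ is any measurable maximizer.

\section{Consistency and asymptotic normality of $MLE$}\label{mle}

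\subsection{Strong consistency of $MLE$}

For $S\subset\R^d$, let
\[
\|u\|_{\alpha,S}=\sup_S|u|+\sup_{\theta\ne\theta'\in S}\frac{|u(\theta)-u(\theta')|}{|\theta-\theta'|^\alpha}.
\]
All uniformity in $\theta$ comes from the following textbook result (Revuz and Yor, 1999, Theorem I.2.1 and its proof).

\begin{theorem}[Kolmogorov]\label{kolm}
Let $S\subset\R^d$ be a cube, $0<\alpha\le1$ and $m>2d/\alpha$. Suppose a random field $Y$ satisfies $E|Y(\theta)|^m\le A$ and $E|Y(\theta)-Y(\theta')|^m\le A|\theta-\theta'|^{m\alpha}$ on $S$. Then it has a version with $E\|Y\|_{\alpha/2,S}^m\le CA$, where $C$ depends only on $S$, $\alpha$ and $m$.
\end{theorem}

By ``the strong law'' we mean that $n^{-1}\sum_{i\le n}(R_i-ER_i)\to0$ almost surely when the $R_i$ are independent with bounded variances.

\subsubsection{Assumptions}

We keep the labels of MB.
\begin{itemize}
\item[(H1)] $\Theta=\B\times\Gamma$, with $\B$ and $\Gamma$ compact.
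\item[(H2)] $b_\beta$ and $\sigma$ are $C^1$ in $x$, and $b_\beta^2(x)+\sigma^2(x)\le C(1+x^2)$.
\item[(H3)] $b_\beta(x)$ is continuous in $\beta$, and $|\partial b_\beta(x)/\partial\beta_k|\le\sigma^2(x)w(x)$ for $\beta\in\B$ and each $k$.
\item[(H4)] $b_\beta^2(x)/\sigma^2(x)\le C(1+x^2)$ for $\beta\in\B$.
\item[(H8)] For $t<\bar T$ and $l,m=1,\ldots,p$,
\[
\frac1n\sum_{i\le n}g_l(z_{il}(t))\to c_l(t),\qquad
\frac1n\sum_{i\le n}g_l(z_{il}(t))\,g_m(z_{im}(t))\to c_l(t)c_m(t).
\]
\end{itemize}
Condition (H8) is vacuous in the $iid$ set-up. We read (H3) in either of the usual ways: $\B$ is a convex body, or the bound holds on a neighbourhood of $\B$. The mean value theorem, together with (H4) for distant points, then gives
\begin{equation}\label{lip}
|a_\theta(y,x)|\le w(x),\qquad |a_\theta(y,x)-a_{\theta'}(y,x)|\le w(x)\,|\theta-\theta'|\qquad(\theta,\theta'\in\Theta).
\end{equation}
This is the only use of that reading. In particular, $a$ is jointly continuous in $(\theta,y,x)$.

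\subsubsection{The limiting Kullback--Leibler divergence}

A \emph{design} is a triple $e=(x^0,T,G)$ with $x^0\in\mathfrak X$, $T\in[0,\bar T]$ and $G:[0,\bar T]\to\G$ Borel. Designs are compared in $\R\times\R\times L^2[0,\bar T]$. Put $e_i=(x^i,T_i,G_i)$ and $e_\infty=(x^\infty,T^\infty,G_\infty)$, where $G_\infty=(1,c_1,\ldots,c_p)^\top$. For $\vartheta\in\Theta$, let $X^{e,\vartheta}$ solve
\[
dX=\sigma(X)\{a_\vartheta(G(t),X)\,dt+dW\},\qquad X(0)=x^0,
\]
on $[0,\bar T]$, with one fixed Wiener process $W$. By (H2), the coefficients are locally Lipschitz with uniform linear growth. So the solution exists and is unique. For every $m\ge2$, $T\le\bar T$ and progressive $u$ we have the standard bounds (Mao, 2011, Chapters 1 and 2)
\begin{equation}\label{mom}
\sup_{e,\vartheta}E\sup_{t\le\bar T}|X^{e,\vartheta}(t)|^m<\infty,\qquad
E\Big|\int_0^Tu\,dW\Big|^m\le C_m\,E\int_0^T|u|^m\,dt .
\end{equation}

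\begin{lemma}\label{design}
Let $F$ be continuous on $\Theta^2\times\G\times\R$, with $|F|\le w(x)$. Then
\[
\Phi(e,\vartheta,\theta)=E\int_0^TF\big(\vartheta,\theta,G(t),X^{e,\vartheta}(t)\big)\,dt
\]
is bounded and continuous, and $n^{-1}\sum_{i\le n}\Phi(e_i,\vartheta,\theta)\to\Phi(e_\infty,\vartheta,\theta)$.
\end{lemma}

\begin{proof}
Boundedness follows from \eqref{mom}. Let $(e',\vartheta',\theta')\to(e,\vartheta,\theta)$, write $X'$ and $X$ for the two solutions, and let $\tau$ be the first time that $|X'|$ or $|X|$ reaches $R$. Before $\tau$, their coefficients differ by at most $C_R(|X'-X|+|G'-G|+|\vartheta'-\vartheta|)$. Gronwall's inequality gives
\[
E|X'(t\wedge\tau)-X(t\wedge\tau)|^2\le C'_R\big(|x'^0-x^0|^2+\|G'-G\|_{L^2}^2+|\vartheta'-\vartheta|^2\big)\to0 .
\]
Also $P(\tau\le\bar T)\le C/R^2$ by \eqref{mom}, so $X'(t)\to X(t)$ in probability for each $t$. Thus the integrands $1_{\{t\le T'\}}F(\vartheta',\theta',G'(t),X'(t))$ converge in $dt\otimes P$-measure. Being bounded in $L^2$, they converge in $L^1$. This proves continuity.

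Taking $l=m$ in (H8) gives $n^{-1}\sum_{i\le n}|G_i(t)-G_\infty(t)|^2\to0$. By bounded convergence, $n^{-1}\sum_{i\le n}\|G_i-G_\infty\|^2_{L^2}\to0$. Hence the proportion of $e_1,\ldots,e_n$ outside any neighbourhood of $e_\infty$ tends to zero, and the last assertion follows.
\end{proof}

Take $F=\frac12(a_\vartheta-a_\theta)^2$. By \eqref{lambda}, $\Phi(e_i,\vartheta,\theta)$ is then the Kullback--Leibler divergence for subject $i$. So the averaged divergences converge to the continuous function
\[
\K(\vartheta,\theta)=\frac12E\int_0^{T^\infty}(a_\vartheta-a_\theta)^2\big(G_\infty(t),X^{e_\infty,\vartheta}(t)\big)\,dt,
\]
which is the $\K$ of MB. Write $K(\theta)=\K(\theta_0,\theta)$. Identifiability means
\begin{itemize}
\item[(I)] $K(\theta)>0$ for all $\theta\ne\theta_0$.
\end{itemize}
MB invoke this inequality in their (4.14) without listing it as an assumption.

\subsubsection{Verification of strong consistency}

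Call a Borel function $\psi_\theta(y,x)$ \emph{tame} on a compact set $S\subset\Theta$ if, for some $\alpha\in(0,1]$,
\[
|\psi_\theta|\le w(x),\qquad|\psi_\theta-\psi_{\theta'}|\le w(x)|\theta-\theta'|^\alpha\qquad(\theta,\theta'\in S).
\]
Sums and products of tame functions are tame. The next lemma is the main estimate.

\begin{lemma}\label{main}
Let $\psi$ and $\chi$ be tame on $S$. Then the fields
\[
Y_i(\theta)=\int_0^{T_i}\psi^i_\theta\,dW_i+\int_0^{T_i}\chi^i_\theta\,dt
\]
have continuous versions. Almost surely, the averages $n^{-1}\sum_{i\le n}Y_i$ are uniformly bounded and equicontinuous on $S$.
\end{lemma}

\begin{proof}
Choose $\alpha$ and $w$ that serve for both functions. We may assume that $S$ is a cube, since $\inf_{\theta'\in S}\{\psi_{\theta'}+w(x)|\theta-\theta'|^\alpha\}$ is a tame extension of $\psi$ to any cube (McShane, 1934), and likewise for $\chi$. By \eqref{mom}, the hypotheses of Theorem \ref{kolm} hold for every large $m$, with $A$ independent of $i$. The norms $\|Y_i\|_{\alpha/2,S}$ are therefore independent variables with bounded second moments. By the strong law, almost surely
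\[
\sup_n\Big\|\frac1n\sum_{i\le n}Y_i\Big\|_{\alpha/2,S}\le\sup_n\frac1n\sum_{i\le n}\|Y_i\|_{\alpha/2,S}<\infty. \qedhere
\]
\end{proof}

By \eqref{lip}, the lemma applies on $\Theta$ with $\psi=D$ and $\chi=-D^2/2$, for which $Y_i=\lambda_i$. The strong law and Lemma \ref{design} give $L_n\to-K$ almost surely on a countable dense subset of $\Theta$. Equicontinuity makes the convergence uniform:
\begin{equation}\label{unif}
\epsilon_n:=\sup_\Theta|L_n+K|\to0\quad\text{almost surely.}
\end{equation}
Since $L_n(\hat\theta_n)\ge L_n(\theta_0)=0$, we get $K(\hat\theta_n)\le\epsilon_n\to0$. As $K$ is continuous and $\Theta$ is compact, we have proved the first part of the result.

\begin{theorem}\label{t1}
Under (H1)--(H4), (H8) and (I), $\hat\theta_n\to\theta_0$ almost surely.
\end{theorem}

\subsection{Asymptotic normality of $MLE$}

\subsubsection{Assumptions}

The remaining assumptions that we need from MB are these.
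\begin{itemize}
\item[(H5)] $\theta_0$ is interior to $\Theta$.
\item[(H6)] The limiting Fisher information $\I=\I(\theta_0)$ is non-singular.
\item[(H7)] $b_\beta(x)$ and its partial derivatives in $\beta$ of orders 1, 2 and 3 are H\"older in $\beta\in\R^q$, uniformly in $x$, with constant $c$ and respective exponents $\gamma_1,\ldots,\gamma_4\in(0,1]$.
\end{itemize}
Derivatives are always taken in the parameter. By (H7), $\partial_kb_{\beta_0}$ is a uniform limit of difference quotients, so it is continuous in $x$. Thus Lemma \ref{design} applies to the entries of $\nabla a_{\theta_0}\nabla a_{\theta_0}^\top$, and gives
\begin{equation}\label{fisher}
\frac1n\sum_{i\le n}E\int_0^{T_i}(\nabla a_{\theta_0}\nabla a_{\theta_0}^\top)^i\,dt\ \to\
E\int_0^{T^\infty}(\nabla a_{\theta_0}\nabla a_{\theta_0}^\top)\big(G_\infty(t),X^{e_\infty,\theta_0}(t)\big)\,dt=:\I .
\end{equation}
By \eqref{score} below, the summands are the individual Fisher informations, so this is the matrix of (H6).

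Fix $\rho\le1/2$ so that the closed ball of radius $2\rho$ about $\theta_0$ lies in $\Theta$. Let $B$ be the concentric closed ball of radius $\rho$.

\subsubsection{Convergence of the derivatives}

Condition (H7) concerns $b_\beta$, but the likelihood involves $b_\beta/\sigma$, and $\sigma$ may be very small. We bridge the gap by interpolating between (H3) and (H7), as in Landau's inequality.

\begin{lemma}\label{interp}
The partial derivatives of $a_\theta$ of order at most two are tame on $B$.
\end{lemma}

\begin{proof}
It suffices to treat $r_\beta=b_\beta/\sigma$. Fix $x$, and take $\beta\neq\beta'$ within $\rho$ of $\beta_0$. Put $\delta=|\beta-\beta'|^{\min(\gamma_3,\gamma_4)/2}$. With $v_l$ the $l$-th unit vector, let
\[
u(s)=\partial_kb_{\beta+sv_l}(x)-\partial_kb_{\beta'+sv_l}(x),\qquad0\le s\le\rho .
\]
Then $|u|\le\sigma^2w$ by (H3), and $|u'|,|u''|\le c\delta^2$ by (H7). If $s=\sigma/\delta$ is at most $\rho$, Taylor's formula gives
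\[
|u'(0)|\le\frac{|u(s)-u(0)|}{s}+cs\delta^2\le\sigma w\delta .
\]
Otherwise $\delta<\sigma/\rho$, and $|u'(0)|\le c\delta^2\le(c/\rho)\sigma\delta$. In both cases, dividing by $\sigma$,
\[
|\partial_l\partial_kr_\beta-\partial_l\partial_kr_{\beta'}|\le w\delta .
\]
Since $|\partial_kr|\le w$, the mean value theorem gives $|\partial_l\partial_kr|\le w$ at some point between $\beta_0$ and $\beta_0+\rho v_l$. By the last display, such a bound holds on the whole ball. Hence $\partial_l\partial_kr$ is tame, and $\partial_kr$ and $r$ are Lipschitz with constant $w$.
\end{proof}

So Lemma \ref{main} applies on $B$ to each derivative of order at most two of the pair $(D,-D^2/2)$. The resulting fields are the derivatives of $\lambda_i$. To see this, let $Y$ and $\dot Y$ be the continuous fields built from tame pairs $(\psi,\chi)$ and $(\partial_k\psi,\partial_k\chi)$. For a fixed segment in $B$, almost surely
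\[
Y(\theta+sv_k)-Y(\theta)=\int_0^s\dot Y(\theta+s'v_k)\,ds'.
\]
Indeed, the Riemann sums converge pathwise to the right side, and in $L^2$ to the left side by \eqref{mom} and tameness. By continuity the identity holds for all segments at once, so $\dot Y=\partial_kY$.

Almost surely, then, $L_n$ and its derivatives up to order two are bounded and equicontinuous on $B$. By the Arzel\`a--Ascoli theorem, $(L_n)$ is relatively compact in $C^2(B)$. By \eqref{unif}, its only limit point is $-K$. Therefore
\begin{equation}\label{c2}
L_n\to-K\ \text{ in }C^2(B)\text{ almost surely},\qquad\text{and}\qquad\nabla^2K(\theta_0)=\I .
\end{equation}
The last equality holds because $K(\theta_0+sv)/s^2\to\frac12v^\top\I v$ as $s\to0$, by \eqref{lip} and dominated convergence.

\subsubsection{Verification of asymptotic normality}

Since $D_{\theta_0}=0$,
\begin{equation}\label{score}
\nabla\lambda_i(\theta_0)=\int_0^{T_i}(\nabla a_{\theta_0})^i\,dW_i .
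\end{equation}
These vectors are independent and centred. Their third moments are bounded by \eqref{mom}, and their average covariance tends to $\I$ by \eqref{fisher}. Lyapunov's central limit theorem shows that $\sqrt n\,\nabla L_n(\theta_0)$ converges in law to $N(0,\I)$.

By Theorem \ref{t1}, $\hat\theta_n$ is eventually interior to $B$. Then $\nabla L_n(\hat\theta_n)=0$, so
\[
\nabla L_n(\theta_0)=H_n(\hat\theta_n-\theta_0),\qquad H_n=-\int_0^1\nabla^2L_n\big(\theta_0+s(\hat\theta_n-\theta_0)\big)\,ds .
\]
By \eqref{c2}, $H_n\to\I$ almost surely. Slutsky's lemma gives the second part of the result.

\begin{theorem}\label{t2}
Under (H1)--(H8) and (I), $\sqrt n(\hat\theta_n-\theta_0)$ converges in law to $N(0,\I^{-1})$.
\end{theorem}

\section{Consistency and asymptotic normality of the Bayesian posterior}\label{bayes}

In this section we fix a sample point at which the almost sure limits already proved hold. The arguments are then deterministic.

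\subsection{Posterior consistency}

Put $C_\epsilon=\{\theta:K(\theta)<\epsilon\}$, and assume
\begin{itemize}
\item[(P)] $\pi(C_\epsilon)>0$ for every $\epsilon>0$.
\end{itemize}
Since $K$ is continuous, a prior with a positive density satisfies (P) under (H5), and also whenever $\Theta$ is the closure of its interior.

Let $\mathcal N\subsetneq\Theta$ be relatively open and contain the zero set of $K$. Then $\eta=\min_{\Theta\setminus\mathcal N}K$ is positive. Bounding the numerator and the denominator of the posterior by \eqref{unif},
\[
\pi_n(\Theta\setminus\mathcal N)\le\frac{e^{-n(\eta-\epsilon_n)}}{\pi(C_{\eta/2})\,e^{-n(\eta/2+\epsilon_n)}}\to0 .
\]

This covers every open set containing some $C_\epsilon$, which is the form used by MB in the $iid$ case. In the non-$iid$ case they use $\Theta_\delta=\{\theta:\K(\theta,\theta_0)<\delta\}$, which is open by Lemma \ref{design}. It also contains the zero set of $K$. For if $K(\theta)=0$, then $X^{e_\infty,\theta_0}$ solves the equation with parameter $\theta$ on $[0,T^\infty]$. By uniqueness it equals $X^{e_\infty,\theta}$ there, so $\K(\theta,\theta_0)=K(\theta)=0$. This proves the third part.

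\begin{theorem}\label{t3}
Assume (H1)--(H4), (H8) and (P). Almost surely, $\pi_n(\mathcal N)\to1$ for every relatively open $\mathcal N\supset\{K=0\}$. In particular this holds for every open $\mathcal N\supset C_\epsilon$, and for $\mathcal N=\Theta_\delta$, whatever $\epsilon,\delta>0$.
\end{theorem}

\subsection{Asymptotic normality of the posterior distribution}

Let the prior have a Lebesgue density $h$ that is positive and continuous at $\theta_0$. Put $J_n=-\nabla^2L_n(\hat\theta_n)$. By \eqref{c2} and Theorem \ref{t1}, $J_n\to\I$. So for large $n$ the observed information $\Sigma_n^{-1}=nJ_n$ is positive definite. Write $\theta_{n,v}=\hat\theta_n+\Sigma_n^{1/2}v$. The posterior density of $\Psi_n=\Sigma_n^{-1/2}(\theta-\hat\theta_n)$ is proportional to
\[
q_n(v)=h(\theta_{n,v})\exp\{nL_n(\theta_{n,v})-nL_n(\hat\theta_n)\},
\]
with $q_n(v)=0$ when $\theta_{n,v}\notin\Theta$.

By \eqref{c2}, there is an open ball $B'\subset B$ about $\theta_0$ on which $h\le2h(\theta_0)$ and, for large $n$, $-\nabla^2L_n\ge J_n/2$ as quadratic forms. Suppose $n$ is large and $\theta_{n,v}\in B'$. Since $\nabla L_n(\hat\theta_n)=0$, Taylor's formula gives
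\[
nL_n(\theta_{n,v})-nL_n(\hat\theta_n)=\tfrac12\,v^\top J_n^{-1/2}\,\nabla^2L_n(\tilde\theta)\,J_n^{-1/2}v
\]
for some $\tilde\theta$ between $\hat\theta_n$ and $\theta_{n,v}$. Consequently:
\begin{itemize}
\item[(a)] $q_n(v)\to h(\theta_0)e^{-|v|^2/2}$ uniformly on compact sets, by \eqref{c2};
\item[(b)] $q_n(v)\le2h(\theta_0)e^{-|v|^2/4}$ whenever $\theta_{n,v}\in B'$.
\end{itemize}
On $\Theta\setminus B'$, (I) and \eqref{unif} give $L_n\le-\eta$ for some $\eta>0$ and all large $n$. Since $L_n(\hat\theta_n)\ge0$ and $h$ integrates to one,
\[
\int_{\{v:\,\theta_{n,v}\notin B'\}}q_n(v)\,dv\le\det(nJ_n)^{1/2}e^{-n\eta}\to0 .
\]
Together with (a), (b) and dominated convergence, this shows that $q_n\to h(\theta_0)e^{-|v|^2/2}$ in $L^1(\R^d)$. Dividing by $\int q_n$ gives the last part.

\begin{theorem}\label{t4}
Assume (H1)--(H8) and (I), and let the prior density be positive and continuous at $\theta_0$. Almost surely, the posterior density of $\Psi_n$ converges to the standard normal density, uniformly on compact sets and in $L^1(\R^d)$.
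\end{theorem}

\section{Necessity of the tacit conditions}\label{examples}

Nothing in this section is used in the proof. Condition (P) is necessary for Theorem \ref{t3}, because $C_\epsilon$ is open and the posterior is absolutely continuous with respect to the prior. For the other two conditions we give $iid$ examples, with $\sigma=1$, $x^i=0$ and $T_i=1$.

\subsection{Identifiability}

Let $b_\beta(x)=\sin(x+\beta)$ and $\Theta=[-\pi,3\pi]\times[1,3]$. The functions $\xi\cos(x+\beta)$ and $\sin(x+\beta)$ are linearly independent on every interval, so the Fisher information is non-singular everywhere. The other assumptions listed in MB are immediate. Yet the interior points $(0,2)$ and $(2\pi,2)$ give the same law. No estimator is consistent at both, and under a uniform prior the posterior splits evenly between them.

\subsection{The reading of (H3)}

We construct a compact set $\B$ on which (H1)--(H4) hold literally, and (I) holds, but the $MLE$ does not exist.

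Let $Z_{n,N}=\sum_{i\le n}\int_0^1\sin(NW_i)\,dW_i$. By the occupation formula and the Riemann--Lebesgue lemma,
\[
\int_0^t\sin(kNW_i)\sin(lNW_i)\,ds\to\tfrac t2\,1_{\{k=l\}}\qquad(k,l\ge1,\ N\to\infty).
\]
By the martingale central limit theorem, $Z_{n,N},Z_{n,2N},\ldots,Z_{n,mN}$ converge jointly to independent $N(0,n/2)$ variables. As $m$ is arbitrary, $\sup_NZ_{n,N}=\infty$ almost surely. So we can choose $m_j$ such that, with probability at least $1-2^{-j}$, we have $\max_{N\le m_j}Z_{n,N}\ge j^3$ for all $n\le j$.

Let $\B$ consist of $0$ and, for each $j$, of $m_j$ points of $(\frac1{j+1},\frac1j)$. Near the $N$-th of these points put $b_\beta(x)=j^{-2}\sin(Nx)$. Cut off by smooth bumps in $\beta$, with disjoint supports inside the same interval, and put $b_\beta=0$ elsewhere. Then $|b_\beta|\le4\beta^2$, and $\partial_\beta b_\beta=0$ at every point of $\B$.

Take $\Gamma=\{1\}$ and $\beta_0=0$, so that $X_i=W_i$. By the Borel--Cantelli lemma, almost surely, for each $n$ the log-likelihood reaches $j-n/2$ for all large $j$. It is therefore unbounded.

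\section{Summary and conclusion}\label{summary}

One estimate, Lemma \ref{main}, yields the two limits \eqref{unif} and \eqref{c2}, and these yield all the theorems of MB under the conditions made explicit above.

\begin{center}
\begin{tabular}{lll}
\hline
Here & In MB & Gain\\
\hline
Theorem \ref{t1} & Theorems 2, 6 & almost sure in the non-$iid$ case too\\
Theorem \ref{t2} & Theorems 4, 7 & (H6) needed only at $\theta_0$\\
Theorem \ref{t3} & Theorems 9, 13 & (H6), (H7) and (H9) not needed\\
Theorem \ref{t4} & Theorems 11, 14 & almost sure, in total variation, without (H9)\\
\hline
\end{tabular}
\end{center}
Here (H9) is the exponential moment assumption of MB. We have not treated the random effects model, for which MB give a discussion but state no theorem.

The proof of Lemma \ref{design} shows that (H8) forces the functions $G_i$ to be asymptotically the same for almost all subjects. This restriction is easily removed. Suppose only that the empirical distribution of $e_1,\ldots,e_n$ converges weakly to a probability measure $\mu$ on designs, as it does for almost every realization of an $iid$ sample of designs. Since $\Phi$ is bounded and continuous, its averages converge to $\int\Phi\,d\mu$. With $\K$ and $\I$ replaced by their $\mu$-averages, the rest of the proof is unchanged.

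\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}\small
\item Choi, T. and Schervish, M. J. (2007). On posterior consistency in nonparametric regression problems. {\it J. Multivariate Anal.} 98, 1969--1987.
\item Cram\'er, H. (1946). {\it Mathematical Methods of Statistics}. Princeton University Press.
\item Delattre, M., Genon-Catalot, V. and Samson, A. (2013). Maximum likelihood estimation for stochastic differential equations with random effects. {\it Scand. J. Statist.} 40, 322--343.
\item Gro\ss e Ruse, M., Samson, A. and Ditlevsen, S. (2017). Multivariate inhomogeneous diffusion models with covariates and mixed effects. arXiv:1701.08284.
\item Hoadley, B. (1971). Asymptotic properties of maximum likelihood estimators for the independent not identically distributed case. {\it Ann. Math. Statist.} 42, 1977--1991.
\item Kunita, H. (1990). {\it Stochastic Flows and Stochastic Differential Equations}. Cambridge University Press.
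\item Maitra, T. and Bhattacharya, S. (2015a). Asymptotic theory of Bayes factor in stochastic differential equations: Part I. arXiv:1503.09011.
\item Maitra, T. and Bhattacharya, S. (2015b). On Bayesian asymptotics in stochastic differential equations with random effects. {\it Statist. Probab. Lett.} 103, 148--159.
\item Maitra, T. and Bhattacharya, S. (2016). On asymptotics related to classical inference in stochastic differential equations with random effects. {\it Statist. Probab. Lett.} 110, 278--288.
\item Maitra, T. and Bhattacharya, S. (2018). On asymptotic inference in stochastic differential equations with time-varying covariates. {\it Canad. J. Statist.} 46, 635--655. arXiv:1605.03330.
\item Mao, X. (2011). {\it Stochastic Differential Equations and Applications}, 2nd ed. Woodhead.
\item McShane, E. J. (1934). Extension of range of functions. {\it Bull. Amer. Math. Soc.} 40, 837--842.
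\item Miller, J. W. (2021). Asymptotic normality, concentration, and coverage of generalized posteriors. {\it J. Mach. Learn. Res.} 22. arXiv:1907.09611.
\item Revuz, D. and Yor, M. (1999). {\it Continuous Martingales and Brownian Motion}, 3rd ed. Springer.
\item Schervish, M. J. (1995). {\it Theory of Statistics}. Springer.
\item Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. {\it Ann. Math. Statist.} 20, 595--601.
\item Walker, A. M. (1969). On the asymptotic behaviour of posterior distributions. {\it J. Roy. Statist. Soc. Ser. B} 31, 80--88.
\end{list}

\end{document}
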